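# Truncated Augmented Lagrangian Method for Constrained MDPs: Distribution Mismatch Sets the Length of the Inner Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the augmented Lagrangian (AL) method with projected Q-ascent (PQA) for discounted constrained Markov decision processes (CMDPs). Its known last-iterate guarantee requires ever longer inner loops and $O(1/\varepsilon^6)$ gradient evaluations, whereas implementations take a fixed number $K$ of policy steps per multiplier update. We determine, up to an absolute constant, how large $K$ must be. The answer is the distribution mismatch coefficient $C$. If $K\ge 8C$, the last iterate converges linearly, for any number of constraints and without regularization, optimism or uniqueness assumptions. Conversely, for every $K$, penalty and policy step-size, we construct a CMDP with $C\le 10K+1$ on which the constraint violation does not vanish. Both results extend to smaller dual step-sizes and give the time-scale separation that the single-loop method needs.

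## 1 Introduction

Many reinforcement learning (RL) agents have to respect budgets on risk, energy or cost. Constrained Markov decision processes (CMDPs) express these budgets as constraints on value functions (Altman, 1999). The iterates of plain primal-dual methods can oscillate, so their guarantees usually concern a mixture of all past policies (Ding et al., 2020).

Lu et al. (2026a) obtain a guarantee for the final policy from the augmented Lagrangian (AL) method. Their algorithm, PQA-ALM, alternates between an inner loop of projected Q-ascent (PQA) and a multiplier update. The analysis treats the inner loop as an oracle and spends order $t^2$ policy steps in outer iteration $t$. The experiments use a fixed number $K$ of steps: $K=100$ in the tabular runs, and $K\in\{1,5,10,20\}$ in an ablation with neural policies. This raises a question:

*How many policy steps per multiplier update does PQA-ALM need?*

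For convex programs, one gradient step is enough (Xu, 2021). A CMDP is a linear program in its occupancy measure, so one might expect the same answer, at least for small step-sizes. We show that this expectation is false and identify the correct quantity.

**Contribution 1**: In Section 3, we prove that $K\ge 8C$ steps give linear last-iterate convergence, where $C$ is a distribution mismatch coefficient. The policy step-size depends on neither the initial distribution nor the multipliers. The linear rate is instance-dependent. We also prove, with explicit constants, that all but $O(1/\varepsilon^2)$ outer iterates are $\varepsilon$-optimal.

**Contribution 2**: In Section 4, we prove a matching lower bound. For every $K$ and every policy step-size, however small, PQA-ALM fails on a CMDP with $C\le 10K+1$. This CMDP has two actions, discount factor $1/2$, a full-support initial distribution and a strictly feasible policy.

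**Contribution 3**: Both results hold for a general dual step-size $\alpha$ and penalty $\beta$. The worst-case threshold for convergence is $K\beta/\alpha=\Theta(C)$. In particular, the single-loop method converges linearly when $\alpha=\beta/(16C)$, and this dual step-size is optimal up to a constant.

## 2 Problem Formulation & Background

A CMDP has a finite state space $\mathcal S$, $A$ actions, transition kernel $\mathcal P$, initial distribution $\rho$ and discount factor $\gamma$. We write $H=1/(1-\gamma)$. The reward $r$ and the constraint rewards $c_1,\dots,c_m$ take values in $[0,1]$, and $b\in\mathbb R^m_+$ collects the thresholds. For a reward function $f$, let $Q^\pi_f$ be its state-action value function and $V^\pi_f$ its value from $\rho$. The problem is

$$V^*:=\max_\pi V^\pi_r\quad\text{s.t.}\quad u(\pi):=(V^\pi_{c_i}-b_i)_{i\in[m]}\ge0. \tag{1}$$

A policy is *$\varepsilon$-optimal* if $V_r^\pi\ge V^*-\varepsilon$ and $u_i(\pi)\ge-\varepsilon$ for all $i$. Norms are Euclidean, and value functions are computed exactly.

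**Assumption 1 (Exploration).** $\rho_{\min}:=\min_s\rho(s)>0$.

**Assumption 2 (Feasibility).** Some policy satisfies $u(\pi)\ge 0$.

Let $\mu^\pi(s,a)=\sum_{j\ge0}\gamma^j\Pr^\pi[s_j=s,a_j=a]$ and $d^\pi(s)=\sum_a\mu^\pi(s,a)$. Then $d^\pi\ge\rho$ and $\sum_sd^\pi(s)=H$. The occupancy measures $\mu^\pi$ form a polytope $\mathcal K$. Under Assumption 1, the map $\pi\mapsto\mu^\pi$ is a bi-Lipschitz bijection onto $\mathcal K$.

We call $(\pi^*,\lambda^*)$ a *saddle point* if $\lambda^*\ge0$, $u(\pi^*)\ge0$, $\langle\lambda^*,u(\pi^*)\rangle=0$, and $\pi^*$ maximizes $V^\pi_r+\langle\lambda^*,u(\pi)\rangle$. By linear programming duality, the set $\mathcal Z^*$ of saddle points is nonempty.

We use two mismatch coefficients:

$$C:=\max_{\pi^*\text{ optimal}}\ \max_{\pi,s}\frac{d^{\pi^*}(s)}{d^\pi(s)},\qquad \bar C:=\max_{\pi,s}\frac{d^\pi(s)}{\rho(s)}.$$

They satisfy $1\le C\le\bar C\le H/\rho_{\min}$, and $C=1$ when transitions do not depend on actions. Our upper bound uses the smaller coefficient and our lower bound controls the larger one. The threshold is therefore the same for both.

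## 3 Truncated Augmented Lagrangian Framework

For a penalty $\beta>0$, define coordinatewise

$$g(\pi,\lambda):=\min\{u(\pi),\lambda/\beta\},\qquad \nu(\pi,\lambda):=\max\{\lambda-\beta u(\pi),0\}.$$

The AL and its pseudo-reward are

$$\mathcal L(\pi,\lambda):=V^\pi_r+\frac{\|\lambda\|^2-\|\nu(\pi,\lambda)\|^2}{2\beta},\qquad \Gamma(\pi,\lambda):=r+\sum_{i=1}^m\nu_i(\pi,\lambda)\,c_i .$$

> **Algorithm 1: Truncated PQA-ALM**
>
> **Input**: $\pi_1$, $\lambda_1\ge0$, penalty $\beta$, dual step-size $\alpha\in(0,\beta/2]$, policy step-size $\eta$, inner budgets $K_t\ge1$.
>
> For $t=1,2,\dots$:
> 1. Starting from $\pi=\pi_t$, repeat $K_t$ times, simultaneously for all $s$:
> $$\pi(\cdot|s)\leftarrow\mathrm{Proj}_{\Delta_A}\big[\pi(\cdot|s)+\eta\,Q^\pi_{\Gamma(\pi,\lambda_t)}(s,\cdot)\big].$$
> Call the result $\pi_{t+1}$.
> 2. Set $g_t=g(\pi_{t+1},\lambda_t)$ and $\lambda_{t+1}=\lambda_t-\alpha g_t$.

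With $\alpha=\beta/2$ and $\lambda_1=0$, these are the updates of Lu et al. (2026a), with each inner loop warm-started. Each inner step counts as one gradient evaluation. We do not require any subproblem to be solved accurately.

### 3.1 Convergence with a Fixed Inner Budget

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\eta\le1/(\beta mAH^3)$, and let $(K_t)$ be nondecreasing with*

$$K_1\beta/\alpha\ge16\,C.$$

*(i) From any initialization, there are $M<\infty$ and $q\in(0,1)$ such that $\mathrm{dist}\big((\pi_t,\lambda_t),\mathcal Z^*\big)\le Mq^t$ for all $t$.*

*(ii) Let $\lambda_1=0$ and $(\pi^*,\lambda^*)\in\mathcal Z^*$. For every $\varepsilon>0$, the number of $t\ge1$ for which $\pi_{t+1}$ is not $\varepsilon$-optimal is at most*

$$B\max\Big\{\frac2\varepsilon,\frac{32(1+\|\lambda^*\|)^2}{\beta\varepsilon^2}\Big\},\qquad B:=\frac H{\eta K_1}+\frac{\|\lambda^*\|^2}{2\alpha}+\frac{\beta}{8\alpha}\Big(H+\frac{\beta mH^2}2\Big).$$

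*Proof Sketch:* We measure the distance to $\pi^*$ with the weights $d^{\pi^*}$. Each PQA step incurs a discretization error in this distance. The error is at most of order $C$ times the increase of the AL in that step. A multiplier update lowers the AL by at most $\alpha\|g_t\|^2$, so the amortized error per outer iteration is $O(C\alpha\|g_t\|^2)$. The penalty dissipates $\Omega(K\beta\|g_t\|^2)$ over the same iteration, and it dominates when $K\beta/\alpha\gtrsim C$. This gives a decreasing potential and proves (ii). For (i), we show that each outer iterate exactly solves a slightly perturbed CMDP, and we apply a polyhedral error bound. Appendix A contains the full proof.

### 3.2 Putting Everything Together

**Corollary 1.** *Under Assumptions 1 and 2, let $\eta=1/(\beta mAH^3)$. Every outer iterate is $\varepsilon$-optimal after the following number of gradient evaluations, with instance-dependent constants.*

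| Inner budget | Dual step-size | Gradient evaluations |
|---|---|---|
| $K_t=\lceil 8C\rceil$ | $\beta/2$ | $O(\log(1/\varepsilon))$ |
| $K_t=1$ | $\beta/(16C)$ | $O(\log(1/\varepsilon))$ |
| $K_t=t$ | $\beta/2$ | $O(\log^2(1/\varepsilon))$ |

*Proof.* Values are Lipschitz in the policy, so the first two rows follow from Theorem 1(i). For the third, apply the theorem from iteration $\lceil8C\rceil$ onward. ∎

The third schedule needs no knowledge of $C$, $\rho$ or $\varepsilon$.

**Comparison to prior work:** Lu et al. (2026a) prove an $O(1/\varepsilon^6)$ bound with growing inner loops and a step-size proportional to $\rho_{\min}$. Their constants are explicit, unlike those of our linear rate. With $K_t=\lceil8C\rceil$ and the step-sizes of the first row, Theorem 1(ii) shows that some iterate is $\varepsilon$-optimal within $O(C/\varepsilon^2)$ gradient evaluations, also with explicit constants.

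The closest linear rate is that of Ding et al. (2023). It uses optimistic updates for both players, is stated for one constraint, and assumes a unique optimal state distribution. Its constant is also instance-dependent. Ying et al. (2022) and Gladin et al. (2023) solve entropy-regularized subproblems to high accuracy. Lu et al. (2026b) truncate such a method to $K$ inner steps and obtain $\tilde O(\varepsilon^{-2-3/2^K})$ without an exploration assumption. They use primal and dual regularization and an accurate first inner solve.

The $d^{\pi^*}$-weighted distance in our proof comes from the analysis of policy mirror descent (Agarwal et al., 2021; Xiao, 2022). Combining the AL value, a slow multiplier and an error bound is an idea from convex optimization (Hong and Luo, 2017).

## 4 A Matching Lower Bound

We now show that the factor $C$ in Theorem 1 is necessary.

**Theorem 2.** *Fix $K\ge1$, $\beta>0$ and $\alpha\in(0,\beta/2]$, and let $R=K\beta/\alpha$. There is an integer $m$, depending only on $R$, with the following property. For every $\eta>0$ there is a CMDP with $\gamma=1/2$, two actions, $m$ constraints, $\rho_{\min}>0$, a strictly feasible policy, and*

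$$C\le\bar C\le5R+1,$$

*together with a policy $\pi_1$ and a constant $c_0>0$, such that Algorithm 1 with $K_t=K$ and $\lambda_1=0$ satisfies*

$$\frac1T\sum_{t=1}^T\max_{i\in[m]}\big(b_i-V^{\pi_{t+1}}_{c_i}\big)\ge c_0\qquad\text{for all }T\ge1.$$

Since $m$ is fixed before $\eta$, the theorem covers the step-sizes allowed in Theorem 1.

*Proof Sketch:* The building block is a gate state that leads to a leaf state with probability $x$. Let $y$ describe the policy at the leaf. A PQA step changes $x$ by a term $y\,\Delta y=\Delta(y^2/2)-(\Delta y)^2/2$. The last term acts on the gate even when the leaf is almost never visited.

We make $y$ oscillate while the gate is nearly closed and rest while it is open. The constraint values then lag behind the multipliers by order $C$ policy steps. The penalty can compensate for a lag of only order $R$ steps. We combine time-shifted copies of such blocks and use Brouwer's theorem to obtain an exact undamped oscillation. Appendix B contains the full proof.

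**Corollary 2.** *Consider the CMDPs that satisfy Assumptions 1 and 2 and have $C\le C_0$. Run Algorithm 1 with $\alpha=\beta/2$, $\lambda_1=0$, $\eta=1/(\beta mAH^3)$ and a constant budget $K$. If $K\ge8C_0$, it converges to $\mathcal Z^*$ on every such CMDP from every initial policy. If $K\le(C_0-1)/10$, it fails on some such CMDP from some initial policy. The same holds with $\bar C$ in place of $C$.*

**Comparison to prior work:** The single-loop AL method is closely related to proportional-integral control of the multipliers (Ramirez and Lacoste-Julien, 2025), which is used to damp oscillations in safe RL (Stooke et al., 2020). In that language, $\beta$ is the proportional gain and $\alpha$ is the integral gain. For convex programs the two gains can be of the same order (Xu, 2021). Theorems 1 and 2 show that with PQA their ratio must be of order $C$ in the worst case.

Building a cycle from roots of unity and fitting an instance to it follows the approach of Goujaud et al. (2023) for the heavy-ball method. The "converters" in Appendix B borrow the idea of lossless frequency mixing from Manley and Rowe (1956).

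## 5 Conclusion

In the worst case, PQA-ALM needs $\Theta(C)$ policy steps per multiplier update, and with that many it converges linearly. A smaller dual step-size can replace inner steps, but a smaller constant policy step-size cannot.

The results have several limitations. The linear rate depends on a polyhedral error-bound constant. The lower bound uses a specially chosen initial policy and a number of constraints that depends on $R$. Its oscillation has small amplitude, and we do not show that it attracts nearby trajectories. It also fixes $\eta$ before the CMDP, so it does not cover step-sizes that shrink with $\rho_{\min}$. The threshold for a single constraint remains open.

---

# Supplementary Material

## A Proof of Theorem 1

For any $(\pi,\lambda)$, the definitions give

$$\nu=\lambda-\beta g\ge0,\qquad g\le u,\qquad\langle\nu,u-g\rangle=0, \tag{2}$$

$$\mathcal L(\pi,\lambda)=V_r^\pi+\langle\lambda,g\rangle-\tfrac\beta2\|g\|^2=V^\pi_r+\langle\nu,g\rangle+\tfrac\beta2\|g\|^2. \tag{3}$$

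The vector $g$ maximizes $\langle\lambda,w\rangle-\frac\beta2\|w\|^2$ over $w\le u$. Hence

$$\mathcal L(\pi,\lambda')\ge\mathcal L(\pi,\lambda)+\langle\lambda'-\lambda,g\rangle\quad\text{for all }\lambda'. \tag{4}$$

For any saddle point $(\pi^*,\lambda^*)$,

$$V^*-V^\pi_r-\langle\lambda^*,g\rangle\ge V^*-V^\pi_r-\langle\lambda^*,u\rangle\ge0. \tag{5}$$

We abbreviate $\pi(s)=\pi(\cdot|s)$ and set $D(\pi):=\frac12\sum_sd^{\pi^*}(s)\|\pi^*(s)-\pi(s)\|^2$.

### A.1 One Policy Step

**Lemma 1.** *Let $\pi'$ be obtained from $\pi$ by one inner step at multiplier $\lambda$, with $\eta\le1/(\beta mAH^3)$. Let $I=\mathcal L(\pi',\lambda)-\mathcal L(\pi,\lambda)$. Then*

$$\sum_sd^{\pi'}(s)\|\pi'(s)-\pi(s)\|^2\le\tfrac87\eta I,\qquad V^*-\mathcal L(\pi,\lambda)\le\frac{D(\pi)-D(\pi')}\eta+\tfrac87CI.$$

*In particular, $I\ge0$.*

*Proof.* Let $\Gamma,\nu,g$ be evaluated at $(\pi,\lambda)$, and let $Q=Q^\pi_\Gamma$. The projection satisfies

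$$\langle\pi(s)+\eta Q(s)-\pi'(s),\,p-\pi'(s)\rangle\le0\quad\text{for all }p\in\Delta_A. \tag{6}$$

Taking $p=\pi(s)$ gives

$$j(s):=\langle Q(s),\pi'(s)-\pi(s)\rangle\ge\|\pi'(s)-\pi(s)\|^2/\eta.$$

By the value difference lemma (Lemma 7),

$$J:=\sum_sd^{\pi'}(s)j(s)=V^{\pi'}_r-V^\pi_r+\langle\nu,u(\pi')-u(\pi)\rangle.$$

Apply the same lemma to $c_i$. The entries of $Q^\pi_{c_i}$ lie in $[0,H]$, and those of $\pi'(s)-\pi(s)$ sum to zero. By Cauchy–Schwarz,

$$|u_i(\pi')-u_i(\pi)|\le\frac{\sqrt AH}2\sum_sd^{\pi'}(s)\|\pi'(s)-\pi(s)\|\le\frac{\sqrt AH}2\sqrt{H\eta J}.$$

As a function of $u$, the penalty term of $\mathcal L$ has gradient $\nu$, which is $\beta$-Lipschitz. Therefore

$$I\ge J-\tfrac\beta2\|u(\pi')-u(\pi)\|^2\ge\big(1-\tfrac18\eta\beta mAH^3\big)J\ge\tfrac78J.$$

This proves the first inequality.

Taking $p=\pi^*(s)$ in (6) gives

$$\langle Q(s),\pi^*(s)-\pi(s)\rangle\le\frac{\|\pi^*(s)-\pi(s)\|^2-\|\pi^*(s)-\pi'(s)\|^2}{2\eta}+j(s).$$

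Sum with weights $d^{\pi^*}$. Since $j\ge0$ and $d^{\pi^*}\le Cd^{\pi'}$, Lemma 7 yields

$$V^{\pi^*}_\Gamma-V^\pi_\Gamma\le\frac{D(\pi)-D(\pi')}{\eta}+CJ.$$

Finally, by (2), (3) and $u(\pi^*)\ge0$,

$$V^{\pi^*}_\Gamma-V^\pi_\Gamma=V^*-V_r^\pi+\langle\nu,u(\pi^*)-u(\pi)\rangle\ge V^*-V^\pi_r-\langle\nu,g\rangle\ge V^*-\mathcal L(\pi,\lambda).\qquad∎$$

### A.2 A Decreasing Potential

Define

$$\ell_t:=\mathcal L(\pi_t,\lambda_t),\qquad I_t:=\mathcal L(\pi_{t+1},\lambda_t)-\ell_t\ge0,\qquad e_t:=V^*-V_r^{\pi_{t+1}}-\langle\lambda^*,g_t\rangle\ge0,$$

$$\Phi_t:=\frac{D(\pi_t)}{\eta K_t}+\frac{\|\lambda_t-\lambda^*\|^2}{2\alpha}+\frac\beta{8\alpha}(V^*-\ell_t).$$

**Lemma 2.** *Under the conditions of Theorem 1, for every saddle point and every $t$,*

$$\Phi_t\ge\frac7{16\alpha}\|\lambda_t-\lambda^*\|^2,\qquad\Phi_{t+1}\le\Phi_t-e_t-\frac\beta8\|g_t\|^2-\frac{I_t}{10}.$$

*Proof.* By (3) and (5), with $g=g(\pi_t,\lambda_t)$,

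$$\ell_t\le V^*+\langle\lambda_t-\lambda^*,g\rangle-\tfrac\beta2\|g\|^2\le V^*+\frac{\|\lambda_t-\lambda^*\|^2}{2\beta}.$$

This gives the lower bound.

Average Lemma 1 over the $K_t$ inner steps. The AL is nondecreasing along these steps, $K_{t+1}\ge K_t$, and $C/K_t\le\beta/(16\alpha)$. Hence

$$V^*-\mathcal L(\pi_{t+1},\lambda_t)\le\frac{D(\pi_t)}{\eta K_t}-\frac{D(\pi_{t+1})}{\eta K_{t+1}}+\frac\beta{14\alpha}I_t. \tag{7}$$

By (3) and the dual update, the left side equals

$$e_t+\langle\lambda^*-\lambda_t,g_t\rangle+\frac\beta2\|g_t\|^2=e_t+\frac{\beta-\alpha}2\|g_t\|^2+\frac{\|\lambda_{t+1}-\lambda^*\|^2-\|\lambda_t-\lambda^*\|^2}{2\alpha}.$$

By (4), $I_t\le\ell_{t+1}-\ell_t+\alpha\|g_t\|^2$. Adding $\beta/(8\alpha)$ times this inequality to (7) gives

$$\Phi_{t+1}\le\Phi_t-e_t-\Big(\frac{\beta-\alpha}2-\frac\beta8\Big)\|g_t\|^2-\frac{3\beta}{56\alpha}I_t.$$

The claim follows from $\alpha\le\beta/2$. ∎

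**Proof of Theorem 1(ii).** We have $D(\pi_1)\le H$ and $V^*\le H$. Feasibility gives $b_i\le H$, so $\ell_1\ge-\beta mH^2/2$. Thus $\Phi_1\le B$, and Lemma 2 gives

$$\sum_{t\ge1}\Big(e_t+\frac\beta8\|g_t\|^2\Big)\le B.$$

The policy $\pi_{t+1}$ violates each constraint by at most $\|g_t\|$, and its optimality gap is at most $e_t+\|\lambda^*\|\|g_t\|$. If it is not $\varepsilon$-optimal, then $e_t>\varepsilon/2$ or $\|g_t\|>\varepsilon/(2+2\|\lambda^*\|)$. Counting such $t$ proves the claim. ∎

### A.3 Linear Convergence

For an arbitrary reward $\tilde r$ and thresholds $\tilde b$, let $\mathcal Z(\tilde r,\tilde b)$ be the set of pairs $(\mu^\pi,\nu)$ for which $(\pi,\nu)$ is a saddle point of the CMDP with these data.

The graph of $\mathcal Z$ is a finite union of polyhedra. To see this, fix a face $F$ of $\mathcal K$ and a set of indices. Require that $\mu\in F$ and that $\tilde r+\sum_i\nu_ic_i$ is maximized over $\mathcal K$ on all of $F$. Require also feasibility, $\nu\ge0$, equality in the chosen constraints, and $\nu_i=0$ for the others. These conditions are polyhedral, and the graph is the union over all choices. Hence Robinson's theorem (Lemma 8) applies to $\mathcal Z$.

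**Proof of Theorem 1(i).** Let $\chi_t^2:=I_t+\|g_t\|^2$. By Lemma 2, $\chi_t\to0$ and $(\lambda_t)$ is bounded, so all pseudo-rewards are bounded. The constants in $O(\cdot)$ below do not depend on $t$.

*Step 1: each iterate solves a nearby CMDP.* Consider the last inner step $\pi\to\pi_{t+1}$ of iteration $t$. Let $\Gamma=\Gamma(\pi,\lambda_t)$ and $Q=Q^\pi_\Gamma$. By Lemma 1 and Assumption 1, $\|\pi_{t+1}-\pi\|=O(\chi_t)$. Define

$$\tilde Q:=Q-\frac{\pi_{t+1}-\pi}\eta,\qquad\tilde V(s):=\langle\tilde Q(s),\pi_{t+1}(s)\rangle,\qquad\tilde\Gamma:=\tilde Q-\gamma\mathcal P\tilde V.$$

By (6), $\pi_{t+1}$ is greedy for $\tilde Q$. So $\tilde Q$ solves the Bellman optimality equation for $\tilde\Gamma$, and $\pi_{t+1}$ is optimal for $\tilde\Gamma$. Since $\Gamma=Q-\gamma\mathcal PV$ with $V(s)=\langle Q(s),\pi(s)\rangle$, we have $\tilde\Gamma-\Gamma=O(\chi_t)$.

Let $\nu_t:=\nu(\pi_{t+1},\lambda_t)=\nu(\pi,\lambda_t)+O(\chi_t)$, and let $\tilde r:=\tilde\Gamma-\sum_i\nu_{t,i}c_i$. Then $\tilde r=r+O(\chi_t)$, and (2) gives

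$$(\mu^{\pi_{t+1}},\nu_t)\in\mathcal Z(\tilde r,\,b+g_t).$$

*Step 2: an error bound.* We have $\lambda_{t+1}-\nu_t=(\beta-\alpha)g_t$. By Lemma 8, for all large $t$ there is $(\pi^*,\lambda^*)\in\mathcal Z^*$ with

$$\|\pi_{t+1}-\pi^*\|+\|\lambda_{t+1}-\lambda^*\|=O(\chi_t). \tag{8}$$

For this saddle point, the first two terms of $\Phi_{t+1}$ are $O(\chi_t^2)$. To bound the third, use the optimality of $\pi_{t+1}$ for $\tilde\Gamma$:

$$\langle\mu^{\pi^*}-\mu^{\pi_{t+1}},\tilde r\rangle\le\langle\nu_t,u(\pi_{t+1})-u(\pi^*)\rangle\le\langle\nu_t,g_t\rangle.$$

Combining this with (3), (4) and $\alpha\le\beta/2$,

$$V^*-\ell_{t+1}\le V^*-V_r^{\pi_{t+1}}-\langle\nu_t,g_t\rangle\le\langle\mu^{\pi^*}-\mu^{\pi_{t+1}},r-\tilde r\rangle=O(\chi_t^2).$$

*Step 3: contraction.* Let $\Psi_t\ge0$ be the infimum of $\Phi_t$ over $\mathcal Z^*$. Lemma 2 gives $\Psi_{t+1}\le\Psi_t-a_1\chi_t^2$ with $a_1=\min\{\beta/8,1/10\}$. Step 2 gives $\Psi_{t+1}\le a_2\chi_t^2$ for some $a_2>0$ and all large $t$. Thus $\Psi_{t+1}\le\Psi_t/(1+a_1/a_2)$ for large $t$. Hence $\chi_t^2\le\Psi_t/a_1$ decays geometrically, and (8) completes the proof. ∎

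## B Proof of Theorem 2

Fix $\gamma=1/2$ and $\delta:=1/(5R)$. We use rewards and constraint rewards in $[-\frac12,\frac12]$, with zero thresholds. Adding $\frac12$ to all of them and setting $b_i=1$ gives the normalization of Section 2 and changes no iterate.

In this appendix, outer iterations are numbered from $0$. The index $k$ counts all inner steps, $\Delta f_k:=f_{k+1}-f_k$, and $\mathrm i$ is the imaginary unit.

### B.1 Cells

There is one absorbing state $\bot$, where all rewards vanish. A *cell* consists of a *gate* state and a *leaf* state. At the gate, action 1 leads to the leaf and action 0 leads to $\bot$. Both leaf actions lead to $\bot$.

A cell of mass $w$ has $\rho(\text{gate})=w$ and $\rho(\text{leaf})=\gamma\delta w$. We describe its policy by

$$x=\pi(1|\text{gate}),\qquad y=\sqrt\gamma\,\big(\pi(1|\text{leaf})-\tfrac12\big).$$

The *reward pair* $(f_1,f_2)$ pays $f_1$ for action 1 at the gate and $0$ for action 0. At the leaf it pays $f_2/(2\sqrt\gamma)$ for action 1 and the negative of this for action 0. The cell's contribution to the value is

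$$w\,\big[f_1x+f_2(x+\delta)y\big]. \tag{9}$$

With two actions, PQA adds $\frac\eta2(Q(s,1)-Q(s,0))$ to $\pi(1|s)$ and clips to $[0,1]$. So, provided that the new point has $x^+\in(0,1)$ and $|y^+|\le\frac13$, a step with pseudo-reward pair $(f_1,f_2)$ is

$$x^+=x+\tfrac\eta2(f_1+f_2y),\qquad y^+=y+\tfrac\eta2f_2. \tag{10}$$

### B.2 Patterns

For a $2\pi$-periodic function $f$, let $\mathrm{av}(f)$ be its mean, $\|f\|^2=\mathrm{av}(f^2)$, and $\hat f(n)=\mathrm{av}(fe^{-\mathrm in\theta})$.

A *pattern* is a pair $(\varphi,Y)$ of real trigonometric polynomials such that $|Y|\le\frac14$ and $X:=\varphi+Y^2/2$ takes values in $(0,1)$. Define the trigonometric polynomial $Z$ by $Z(0)=0$ and $Z'=\frac12(\|Y'\|^2-Y'^2)$. For $n\ge1$, set

$$\kappa_n:=\overline{\hat\varphi(n)}\,\hat X(n)+\overline{\hat Y(n)}\,\widehat{(X+\delta)Y}(n),\qquad\kappa'_n:=\overline{\hat\varphi(n)}\,\hat Z(n)+\overline{\hat Y(n)}\,\widehat{ZY}(n).$$

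Parseval's identity reads $\mathrm{av}(f'h)=2\sum_{n\ge1}n\,\mathrm{Im}\big(\overline{\hat f(n)}\hat h(n)\big)$ for real $f,h$. Since $X'=\varphi'+YY'$, it gives

$$2\sum_nn\,\mathrm{Im}\,\kappa_n=\mathrm{av}(XX'+\delta YY')=0, \tag{11}$$

$$-2\sum_nn\,\mathrm{Im}\,\kappa'_n=-\mathrm{av}(X'Z)=\mathrm{av}(XZ')=\tfrac12\big(\mathrm{av}(X)\|Y'\|^2-\mathrm{av}(XY'^2)\big). \tag{12}$$

By Cauchy–Schwarz,

$$2\sum_nn^2|\kappa_n|\le\|X'-YY'\|\,\|X'\|+\|Y'\|\,\|((X+\delta)Y)'\|. \tag{13}$$

**Lemma 3 (Pump).** *There is a pattern, depending only on $R$, for which every $\kappa_n$ is real and*

$$-\sum_nn\,\mathrm{Im}\,\kappa_n'>R\sum_nn^2|\kappa_n|.$$

*Proof.* Choose a smooth, even, periodic $X$ with values in $[0,1]$ and mean $\frac12$ that vanishes on $[-\frac12,\frac12]$. Choose a nonzero, smooth, even, periodic $\psi$ with values in $[0,1]$, supported in that interval modulo $2\pi$. For an integer $L$, put $Y=\frac14\psi\cos(L\theta)$.

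Then $XY=XY'=0$, so the right side of (12) equals $\frac14\|Y'\|^2$. The right side of (13), multiplied by $R$, is at most

$$R(\|X'\|+\|Y'\|)\|X'\|+\tfrac15\|Y'\|^2.$$

Since $\|Y'\|\to\infty$ as $L\to\infty$, the first quantity exceeds the second for large $L$.

This strict inequality survives small $C^1$ perturbations. Replace $X$ by $(1-2\epsilon)X+\epsilon$ for a small $\epsilon>0$. Then replace $X$ and $Y$ by Fejér means of high order, which preserve evenness and the bounds on their values. Set $\varphi=X-Y^2/2$. The functions $\varphi,X,Y$ are even, so each $\kappa_n$ is real. ∎

From now on, $\kappa_n$ and $\kappa'_n$ refer to the pump. Let $N\ge2$ bound the degrees of its $\varphi$ and $Y$. We use two further families of patterns.

* **Springs.** For $1\le n\le N$, spring $n$ is $\varphi=\frac12+\frac14\cos n\theta$, $Y=0$. Its coefficient $\kappa$ equals $\frac1{64}$ at frequency $n$ and zero elsewhere. Its coefficients $\kappa'$ vanish.
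* **Converters.** For $1\le j<N$, converter $(j,\pm)$ is $\varphi=\frac12\pm\frac18\sin((j+1)\theta)$, $Y=\frac18(\cos\theta+\cos j\theta)$. Denote its coefficients by $\kappa^{j,\pm}_n$. The two signs are time reversals of each other, so $\kappa^{j,-}_n=\overline{\kappa^{j,+}_n}$.

**Lemma 4.** *The columns of the $N\times(N-1)$ matrix $\mathsf M_{nj}:=\mathrm{Im}\,\kappa_n^{j,+}$ form a basis of $\{z\in\mathbb R^N:\sum_nnz_n=0\}$.*

*Proof.* The columns lie in this hyperplane by (11). Column $j$ vanishes in rows $n>j+1$. At $n=j+1$ we have $\hat Y(n)=0$, $\overline{\hat\varphi(n)}=\mathrm i/16$ and $\widehat{Y^2}(n)>0$. So $\mathsf M_{j+1,j}=\widehat{Y^2}(j+1)/32>0$, and the columns are independent. ∎

Give the pump weight $1$, spring $n$ weight $64\sigma_n$, and converter $(j,\pm)$ weight $\omega\max\{\pm v_j,0\}$. The small parameter $\omega>0$ is defined in Section B.3.

By Lemma 3, there is $\epsilon_1>0$ with

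$$R\sum_{n=1}^Nn^2(|\kappa_n|+\epsilon_1)=-\sum_{n=1}^Nn\,\mathrm{Im}\,\kappa_n'.$$

Let $\sigma_n^\circ=|\kappa_n|-\kappa_n+\epsilon_1$. Fix $\sigma_n=\sigma_n^\circ$ for $n\ge2$, and treat $p=(\sigma_1,v)\in\mathbb R^N$ as unknown. Define the affine map

$$F_n(p):=\mathrm{Im}\,\kappa_n'+Rn(\kappa_n+\sigma_n)+(\mathsf Mv)_n,\qquad 1\le n\le N.$$

By Lemma 4, its linear part $F_{\rm lin}$ is invertible. Since $\sum_nnF_n(p)=0$ exactly when $\sigma_1=\sigma_1^\circ$, the unique zero of $F$ has the form $p^\circ=(\sigma_1^\circ,v^\circ)$. On the ball $\|p-p^\circ\|\le\epsilon_1/2$, we have $\sigma_n>0$ and $\kappa_n+\sigma_n\ge\epsilon_1/2$ for all $n$.

### B.3 An Exact Periodic Solution

Let $P$ be a large integer, $\omega=2\pi/(PK)$ and $\zeta=e^{\mathrm iK\omega}$. Besides $p$, we introduce complex unknowns $h_{n,j}$ for $1\le n\le N$ and $0<j<K$, with $|h_{n,j}|\le\omega$. Set $h_{n,0}=h_{n,K}=0$.

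The unknowns $(p,h)$ range over a compact convex set $\mathcal D$, the product of the ball above and these discs. All asymptotics are as $P\to\infty$, uniformly over $\mathcal D$ and $k$. Constants may depend on $K,\alpha,\beta,\eta$.

Define the $PK$-periodic sequences

$$\tau_{n,tK+j}:=\zeta^{nt}\big[1+(\zeta^n-1)(j/K+h_{n,j})\big],\qquad0\le j\le K.$$

They satisfy

$$\tau_{n,k+K}=\zeta^n\tau_{n,k},\qquad\tau_{n,k}=e^{\mathrm in\omega k}+O(\omega^2),\qquad\Delta\tau_{n,k}=\mathrm in\omega e^{\mathrm in\omega k}+O(\omega^2). \tag{14}$$

For each pattern, put

$$\varphi_k:=\hat\varphi(0)+2\,\mathrm{Re}\sum_{n=1}^N\hat\varphi(n)\tau_{n,k},\qquad y_k:=\hat Y(0)+2\,\mathrm{Re}\sum_{n=1}^N\hat Y(n)\tau_{n,k}.$$

Let $\vartheta$ be the mean of $(\Delta y_k)^2/2$ over a period. Define $z_0=0$, $\Delta z_k=\vartheta-(\Delta y_k)^2/2$, and $x_k:=\varphi_k+y_k^2/2+z_k$. These sequences are $PK$-periodic, and

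$$\Delta x_k=\vartheta+\Delta\varphi_k+y_k\Delta y_k. \tag{15}$$

By (14), $\Delta y_k=\omega Y'(\omega k)+O(\omega^2)$, so $\Delta z_k=\omega^2Z'(\omega k)+O(\omega^3)$. Summing at most $2\pi/\omega$ such terms gives

$$y_k=Y(\omega k)+O(\omega^2),\qquad x_k=X(\omega k)+\omega Z(\omega k)+O(\omega^2). \tag{16}$$

In particular, $x_k\in(0,1)$ and $|y_k|\le\frac13$ for large $P$.

Define the total response at frequency $n$ by

$$W_{n,k}:=\sum_{\text{patterns}}\frac{\text{weight}}P\sum_{l=0}^{P-1}\zeta^{-nl}\Big[\overline{\hat\varphi(n)}\,x_{k+lK}+\overline{\hat Y(n)}\,(x_{k+lK}+\delta)\,y_{k+lK}\Big]. \tag{17}$$

Shifting $l$ shows that $W_{n,k+K}=\zeta^nW_{n,k}$.

**Lemma 5.** *For all large $P$, there are $(p,h)\in\mathcal D$, positive reals $G_n=\Theta(\omega^2)$ and complex numbers $\Lambda_{n,t}=O(\omega)$ such that $W_{n,0}\neq0$ and, for all $n$, $t$ and $0\le j<K$,*

$$\Delta\tau_{n,tK+j}=\Lambda_{n,t}-G_nW_{n,tK+j},\qquad\Lambda_{n,t+1}=\Lambda_{n,t}-\frac\alpha\beta G_nW_{n,(t+1)K}. \tag{18}$$

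*Proof.* A trigonometric polynomial $f$ of degree less than $P-N$ satisfies

$$\frac1P\sum_{l=0}^{P-1}\zeta^{-nl}f(\omega k+lK\omega)=\hat f(n)e^{\mathrm in\omega k}.$$

Substituting (16) into (17) therefore gives

$$W_{n,k}=e^{\mathrm in\omega k}\Big[\kappa_n+\sigma_n+\omega\kappa_n'+\omega\sum_{j,\pm}\max\{\pm v_j,0\}\,\kappa_n^{j,\pm}\Big]+O(\omega^2). \tag{19}$$

In particular, $W_{n,0}\ne0$. Set

$$W^{\rm av}_n:=\frac1K\sum_{j=0}^{K-1}W_{n,j},\qquad E_n:=W_{n,0}+\frac\beta\alpha(1-\zeta^{-n})W_n^{\rm av}.$$

Since $\frac\beta\alpha(1-\zeta^{-n})=\mathrm iRn\omega+O(\omega^2)$, equation (19) yields

$$\mathrm{Re}\,E_n=\kappa_n+\sigma_n+O(\omega),\qquad\mathrm{Im}\,E_n=\omega F_n(p)+O(\omega^2).$$

Hence

$$G_n:=\frac{\beta\,|\zeta^n-1|^2}{\alpha K\,\mathrm{Re}\,E_n}$$

is positive and of order $\omega^2$. Consider the continuous map on $\mathcal D$ given by

$$p\mapsto p-F_{\rm lin}^{-1}\big(\mathrm{Im}\,E/\omega\big),\qquad h_{n,j}\mapsto-\frac{G_n}{\zeta^n-1}\sum_{j'=0}^{j-1}\big(W_{n,j'}-W_n^{\rm av}\big).$$

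Its first component is $p^\circ+O(\omega)$. Its second is $O(\omega^2)$, because $G_n/(\zeta^n-1)=O(\omega)$ and $W_{n,j'}-W^{\rm av}_n=O(\omega)$. For large $P$ the map sends $\mathcal D$ into itself, so Brouwer's theorem gives a fixed point.

At the fixed point, every $E_n$ is real. The formula for $h_{n,j}$ also holds at $j=0$ and $j=K$, where both sides vanish. Taking differences in $j$ gives

$$\Delta\tau_{n,j}+G_nW_{n,j}=\frac{\zeta^n-1}K+G_nW_n^{\rm av}=:\Lambda_{n,0},\qquad0\le j<K.$$

With $\Lambda_{n,t}:=\zeta^{nt}\Lambda_{n,0}$, this is the first equation of (18). Moreover,

$$(1-\zeta^{-n})\Lambda_{n,0}+\frac\alpha\beta G_nW_{n,0}=-\frac{|\zeta^n-1|^2}K+\frac\alpha\beta G_nE_n=0.$$

Multiplying by $\zeta^{n(t+1)}$ gives the second equation. ∎

### B.4 Keeping the Constraints Active

Equations (18) are linear versions of the AL updates. One more state will keep the positive parts in Algorithm 1 inactive, even when all multipliers start at zero. Let $m=4N$.

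**Lemma 6.** *Consider the following scalar recursion, started from $\bar x=0$ and $\bar\lambda_0=0$, with $\bar u:=\epsilon_2(2\bar x-1)$. Iteration $t$ performs $K$ steps*

$$\bar x\leftarrow\mathrm{clip}_{[0,1]}\Big(\bar x+\frac\eta2\big(m(\bar\lambda_t-\beta\bar u)-1\big)\Big)$$

*and then sets $\bar\lambda_{t+1}=\bar\lambda_t-\alpha\bar u$. There is $\epsilon_2\in(0,\frac18]$, independent of $P$, such that $\bar\lambda_t\ge0$, and $\bar\lambda_t-\beta\bar u\ge\beta\epsilon_2$ before and after each step of every iteration $t$.*

*Proof.* Let $n_0=\lceil8/\eta\rceil$. Choose $\epsilon_2\le\frac18$ with $(2\beta+\alpha(n_0+1))\epsilon_2\le1/(2m)$.

Call iteration $t$ *low* if $\bar\lambda_t\le1/(2m)$. In a low iteration, $m(\bar\lambda_t-\beta\bar u)\le\frac34$. So each step decreases $\bar x$ by at least $\eta/8$ or takes it to $0$.

During the initial run of low iterations, $\bar x=0$ and $\bar u=-\epsilon_2$. Then $\bar\lambda_t$ increases from $0$, and the claim holds.

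In any later run of low iterations, $\bar x$ reaches $0$ within $n_0$ iterations, after which $\bar\lambda_t$ increases. Each update lowers $\bar\lambda_t$ by at most $\alpha\epsilon_2$. So after the initial run,

$$\bar\lambda_t\ge\frac1{2m}-\alpha(n_0+1)\epsilon_2\ge2\beta\epsilon_2.$$

Since $|\bar u|\le\epsilon_2$, the claim follows. ∎

### B.5 Putting Everything Together

Take the solution from Lemma 5 and set

$$\xi_n:=\sqrt{\frac{2G_n}{\eta\beta\omega}}=\Theta(\sqrt\omega),\qquad q_n:=\frac2{\eta\xi_n}.$$

Then $\beta\omega\xi_n=q_nG_n$.

**States.** For each pattern of positive weight, create $P$ cells indexed by $l=0,\dots,P-1$, each of mass $\omega\cdot\text{weight}/P$. Add a state $\bar s$ with $\rho(\bar s)=2\epsilon_2$, both of whose actions lead to $\bot$. Give the remaining initial probability to $\bot$. For large $P$, this probability is at least $\frac12$.

For every policy, $d^\pi/\rho$ equals $1$ at the gates and at $\bar s$. It is at most $1+1/\delta$ at the leaves and at most $4$ at $\bot$. Hence $\bar C\le5R+1$.

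**Constraints.** Let $\bar c$ equal $\frac12$ for action 1 at $\bar s$, $-\frac12$ for action 0 at $\bar s$, and zero elsewhere. Let $c^{(n)}$ be the complex-valued function that vanishes outside the cells and, on cell $l$ of pattern $(\varphi,Y)$, has reward pair

$$\xi_n\,\zeta^{-nl}\big(\overline{\hat\varphi(n)},\overline{\hat Y(n)}\big).$$

The $m=4N$ constraint rewards are $\bar c\pm\mathrm{Re}\,c^{(n)}$ and $\bar c\pm\mathrm{Im}\,c^{(n)}$.

**Reward.** Let $r=-\bar c$ at $\bar s$. On each cell, let $r$ be the reward pair $(2\vartheta/\eta,0)$ of its pattern plus $2\sum_nq_n\mathrm{Re}\big(\Lambda_{n,0}\overline{c^{(n)}}\big)$.

On the cells, the reward and the constraint rewards are $O(\sqrt\omega)$, so they lie in $[-\frac12,\frac12]$ for large $P$. Choosing action 1 at $\bar s$ gives every constraint the value $\epsilon_2+O(\omega^{3/2})>0$. The CMDP is therefore strictly feasible.

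**The trajectory.** We claim that Algorithm 1 has the following trajectory.

* At step $k$, cell $l$ of each pattern has policy $(x_{k+lK},y_{k+lK})$.
* The probability $\pi(1|\bar s)$ equals $\bar x$ from Lemma 6.
* In iteration $t$, the multipliers are $\bar\lambda_t\pm\mathrm{Re}\,\tilde\lambda_{n,t}$ and $\bar\lambda_t\pm\mathrm{Im}\,\tilde\lambda_{n,t}$, where $\tilde\lambda_{n,t}:=q_n(\Lambda_{n,t}-\Lambda_{n,0})$.

At $k=0$ this defines the initial policy, and all multipliers vanish. We verify the claim by induction.

By (9) and (17), the constraint values at step $k$ are $\bar u\pm\mathrm{Re}\,\tilde u_{n,k}$ and $\bar u\pm\mathrm{Im}\,\tilde u_{n,k}$, where $\tilde u_{n,k}:=\omega\xi_nW_{n,k}$. Both $\tilde\lambda$ and $\tilde u$ are $O(\sqrt\omega)$. By Lemma 6, every coordinate of $\lambda-\beta u$ is at least $\beta\epsilon_2-O(\sqrt\omega)>0$. Thus $\nu=\lambda-\beta u$ and $g=u$ at every policy step and every multiplier update.

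At $\bar s$, the pseudo-reward is $\big(m(\bar\lambda_t-\beta\bar u)-1\big)\bar c$. This gives the step in Lemma 6.

On a cell, the terms in $\bar\lambda_t-\beta\bar u$ cancel between opposite signs. The pseudo-reward is

$$r+2\sum_n\mathrm{Re}\big[(\tilde\lambda_{n,t}-\beta\tilde u_{n,k})\,\overline{c^{(n)}}\big].$$

By the first equation of (18), $\tilde\lambda_{n,t}-\beta\tilde u_{n,k}=q_n(\Delta\tau_{n,k}-\Lambda_{n,0})$. The terms in $\Lambda_{n,0}$ cancel against those in $r$. Using $q_n\xi_n=2/\eta$ and (14), the pseudo-reward pair on cell $l$ is

$$\frac2\eta\big(\vartheta+\Delta\varphi_{k+lK},\ \Delta y_{k+lK}\big).$$

By (10) and (15), the next policy of this cell is $(x_{k+1+lK},y_{k+1+lK})$.

Finally, the second equation of (18) reads $\tilde\lambda_{n,t+1}=\tilde\lambda_{n,t}-\alpha\tilde u_{n,(t+1)K}$. Together with the update of $\bar\lambda_t$, this is the multiplier update of Algorithm 1. The claim follows.

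**The violation.** The number $c_0:=|\tilde u_{1,0}|/\sqrt2$ is positive, and $|\tilde u_{1,tK}|=|\tilde u_{1,0}|$ for all $t$. So at the end of every outer iteration,

$$\max_i(-u_i)\ge c_0-\bar u.$$

The values of $\bar u$ at the ends of the first $T$ outer iterations sum to $-\bar\lambda_T/\alpha\le0$. Averaging over these iterations proves Theorem 2. ∎

## C External Results

**Lemma 7 (Value difference lemma; Kakade and Langford, 2002).** *For any reward function $f$ and policies $\pi,\pi'$,*

$$V^{\pi'}_f-V^\pi_f=\sum_sd^{\pi'}(s)\,\langle Q^\pi_f(s,\cdot),\,\pi'(\cdot|s)-\pi(\cdot|s)\rangle.$$

**Lemma 8 (Robinson, 1981, Proposition 1).** *Let $\mathcal Z$ be a set-valued map between Euclidean spaces whose graph is a finite union of convex polyhedra. There is a constant $L<\infty$ such that every point $z_0$ has a neighborhood on which*

$$\mathcal Z(z)\subseteq\mathcal Z(z_0)+L\|z-z_0\|\,\mathbb B,$$

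*where $\mathbb B$ is the closed unit ball.*
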